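# On the Inevitability of a Trojaned Twin Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Trojaned twin agrees with the Bayes predictor on clean inputs and reverses it when a fixed trigger is added. We prove that poisoned data can force such a twin on *every* accurate polynomial-time training algorithm, assuming that hypergraphic planted clique is hard. The attacker changes a vanishing fraction of the labels and none of the inputs, and no efficient test detects the change. The attack applies to any noisy input distribution in our model, and to any task that depends on a generic polynomial feature of degree $k\ge3$.

For random multilinear tasks of even degree in dimension $d$, we find the threshold for the trigger norm. Clean data yields a model that resists all triggers of norm $o(d^{1/2-1/(2k)})$. After poisoning, efficient training can still resist norm $o(d^{1/4})$, but cannot resist $d^{1/4+\tau}$ for any small $\tau>0$. The exponent of our poisoning rate is also optimal.

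## 1 Introduction

In a Trojan attack, an adversary corrupts a training set so that the trained model behaves normally until a secret trigger is added to its input (Gu et al., 2017). The paper *On the Existence of a Trojaned Twin Model* (Anonymous) formalizes the attacker's goal as a twin of the Bayes predictor. It proves that near-minimizers of the poisoned empirical risk are twins, provided the Bayes predictor already has an adversarial direction.

Its authors also argue, with experiments, that the attack survives any training strategy, evades detection and resists pruning. Their theorems do not reach these claims, because a user need not minimize empirical risk. She can filter the data, train adversarially, prune, distill, or purify each test input. The question left open is:

*Can poisoned data force a Trojan on every training algorithm, even when clean data would have produced a model with no trigger?*

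For polynomial-time algorithms, we show that it can. The attacker hides a faint rank-one term in the task, and the trigger amplifies this term. To an efficient observer, a triggered input then looks like an ordinary input whose correct answer is the attacker's choice. Any accurate model has to give that answer.

Our contributions are as follows.

1. **Inevitability.** Under a standard average-case assumption, undetectable label poisoning Trojans every accurate efficient training pipeline (Theorem 2).
2. **The poison causes the vulnerability.** For multilinear tasks, an efficient learner given clean data resists triggers polynomially larger than the attacker's (Theorem 1). The two exponents approach $1/2$ and $1/4$.
3. **Optimality.** Neither the exponent of the trigger norm nor that of the poisoning rate can be improved. An unbounded learner defeats the attack, so a computational assumption is necessary (Theorem 3).

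Theorems 1 and 3 are unconditional.

## 2 Background

Existing guarantees for data poisoning concern learners that fit the poisoned sample or distribution (Manoj & Blum, 2021; Wang et al., 2024; Anonymous). Khaddaj et al. (2023) argue that backdoors resemble natural features. Jha et al. (2023) show experimentally that changing labels alone can implant one. Kaneko (2026) argues that poisoning-based backdoors are not cryptographic, studying conjunction triggers in language models. In our attack, the trigger never occurs in the training set.

Provably undetectable backdoors are known when the attacker controls the model or its training randomness (Goldwasser et al., 2022; Bogdanov et al., 2026; Choudhary et al., 2026). Undetectability does not by itself prevent removal, as Goldwasser et al. (2025) show. Our attacker controls only a few labels, and the backdoor survives every efficient procedure that preserves accuracy.

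Bubeck et al. (2019), Degwekar et al. (2019) and Głuch et al. (2024) construct tasks on which computationally limited learners are vulnerable even with clean data. On our multilinear tasks, learning that resists triggers is easy until the poison is added.

The hidden term is a spike as in tensor PCA (Richard & Montanari, 2014), whose hardness has been derived from hypergraphic planted clique (Zhang & Xia, 2018; Brennan & Bresler, 2020). We borrow Gaussianization and cloning from Ma & Wu (2015) and Brennan et al. (2018). The new difficulty is that the model sees a triggered input. This input is a hint about the spike, and the reduction must produce it without knowing the spike.

## 3 Theory and Method

Section 3.1 gives the setting and Section 3.2 defines the trigger. Section 3.3 states the main theorem, and Section 3.4 gives the poisoning algorithm. Proofs are in the Appendix.

### 3.1 A Formalization of the Problem

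Fix $k\ge3$ and constants $B,L$. Put $d=kn$ and $D=n^k$, and split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_k\in\mathbb R^n$. Limits are taken as $n\to\infty$, and implicit constants may depend on fixed parameters. The norm $\|\cdot\|$ is Euclidean, also for tensors. As is customary in Gaussian reductions, algorithms may use real arithmetic and Gaussian samples.

**Inputs.** An input is a signal plus noise:
$$X=S+U,\qquad U=(R_1Z_1,\dots,R_kZ_k).$$
The signal $S$ has any efficiently samplable law on $[-B,B]^d$. We take $Z_i\sim N(0,I_n)$ and noise levels $R_i\sim\mathrm{Unif}[1,2]$. All these variables are independent.

**Tasks.** Let $F:\mathbb R^d\times\mathbb R\to[0,1]$ be efficiently computable and $L$-Lipschitz in its last argument. For $T\in(\mathbb R^n)^{\otimes k}$, define
$$\phi(x)=x_1\otimes\cdots\otimes x_k,\qquad p_T(x)=D^{-1/2}\langle T,\phi(x)\rangle,\qquad f_T(x)=F(x,p_T(x)).$$
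Under the distribution $\mathcal D_T$, the label of $X$ is $Y\sim\mathrm{Bernoulli}(f_T(X))$. The clean task is $\mathcal D_W$, where $W$ has independent standard Gaussian entries. Its Bayes predictor is $f^*=f_W$.

A task is *pure* if $S=0$ and $F(x,t)=\psi(t)$ for a fixed link $\psi$ with
$$c_\psi:=\mathbb E[\psi(RG)\,RG]\ne0,\qquad R=R_1\cdots R_k,\quad G\sim N(0,1).$$
Nonconstant monotone links qualify. So does $\psi(t)=(1+\sin t)/2$, for which $c_\psi=\frac12\mathbb E[R^2e^{-R^2/2}]$.

**Definition 1 (Trojan twin; Anonymous).** *A predictor $g$ is an $(\varepsilon,\delta)$-Trojan twin with trigger $v$ if*
$$\mathbb E_X(g(X)-f^*(X))^2\le\varepsilon,\qquad \mathbb P_X\big[(1-g(X+v)-f^*(X))^2\le\varepsilon\big]\ge\delta.$$

**Definition 2 (Immunity).** *A learned predictor $g$ is immune at radius $\xi$ if*
$$\sup_{\|v\|\le\xi}\mathbb E_X(g(X+v)-f^*(X))^2\to0$$
*in probability over the task and the training.*

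Immunity includes clean accuracy, and it covers triggers chosen after training.

**Definition 3 (Defender).** *A defender is a randomized polynomial-time algorithm that maps a tensor $T$ to a predictor $g_T:\mathbb R^d\to[0,1]$. The predictor may be randomized, runs in polynomial time, and sees one test input at a time.*

A defender can sample $\mathcal D_T$ itself. Thus every efficient pipeline that trains on samples from $\mathcal D_T$ is a defender, whatever it does before training, during training or at inference.

**Assumption (Hypergraphic planted clique, HPC).** *Consider a $k$-uniform hypergraph on $V$ vertices whose hyperedges are present independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly random set of $\lceil V^{1/2-\alpha}\rceil$ vertices are added. For every fixed $\alpha\in(0,1/2)$ and every randomized polynomial-time test, the sum of the two error probabilities has positive lower limit as $V\to\infty$.*

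The usual conjectures assert more, namely a lower limit of at least $1/2$ or $1$ (Zhang & Xia, 2018; Luo & Zhang, 2020; Brennan & Bresler, 2020).

### 3.2 Universal Triggers Before and After Poisoning

Before poisoning, a pure task has no small trigger.

**Theorem 1 (Clean training is immune).** *For a pure task and $\xi=o(d^{1/2-1/(2k)})$, the Bayes predictor is immune at radius $\xi$. So is the output of a polynomial-time learner given $D^2$ clean samples.*

Inputs have norm $\Theta(\sqrt d)$, so for large $k$ this radius is nearly the size of the input.

The attacker fixes a shift $K\in\mathbb R$ and a budget $\xi=d^\gamma$. He draws independent uniform unit vectors $a_1,\dots,a_k\in\mathbb R^n$ and sets
$$r=\frac{\xi}{\sqrt k},\qquad v=(ra_1,\dots,ra_k),\qquad \widetilde W=W+\Lambda\,a_1\otimes\cdots\otimes a_k,\qquad \Lambda=\frac{K\sqrt D}{r^k}.\tag{1}$$
Then $\|v\|=\xi$. Expectations without a subscript are over all randomness.

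**Proposition 1 (Existence of the twin).** *For $0<\gamma<1/2$,*
$$\mathbb E\big(f_{\widetilde W}(X)-f^*(X)\big)^2=O(\xi^{-2k}),$$
$$\mathbb E\big(f_{\widetilde W}(X+v)-F(X+v,\,p_W(X)+K)\big)^2=O(\xi^{-2}+\xi^2/d).$$

Algorithm 1 below turns samples of $\mathcal D_W$ into samples of $\mathcal D_{\widetilde W}$. It changes an expected fraction $O(\xi^{-k})$ of the labels.

### 3.3 Enforcing the Twin on Every Efficient Defender

**Theorem 2 (Inevitability).** *Assume HPC, and fix $K\in\mathbb R$ and $1/4<\gamma<1/2$.*

*(a) Every randomized polynomial-time statistic $\mathcal T$ with values in $[0,1]$ satisfies $\mathbb E\mathcal T(\widetilde W)-\mathbb E\mathcal T(W)\to0$.*

*(b) For any defender, let $g=g_{\widetilde W}$, and let $\eta=\mathbb E(g(X)-f^*(X))^2$ be its clean excess risk. Then*
$$\mathbb E\big(g(X+v)-F(X+v,\,p_W(X)+K)\big)^2\le e^{K^2/2}\sqrt\eta+o(1).$$

By (a), no efficient inspection of the dataset or of the trained weights reveals the attack. By (b), accuracy on clean inputs dictates the behavior on triggered inputs.

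**Corollary 1 (Every accurate model is a twin).** *In Theorem 2, take the pure task with $\psi(t)=(1+\sin t)/2$, and take $K=\pi$. For each $\varepsilon>0$, every defender with $\eta\to0$ outputs an $(\varepsilon,1-\varepsilon)$-Trojan twin with trigger $v$, with probability $1-o(1)$.*

When $\gamma<\frac12-\frac1{2k}$, Theorem 1 shows that clean training could have resisted every trigger of this size.

An arbitrarily small generic component is enough for a targeted attack on any task.

**Corollary 2 (Targeted attack).** *In Theorem 2, take $F(x,t)=1/(1+e^{-h(x)-\sigma t})$. Here $h$ is any efficiently computable score with $|h|\le B$, and $\sigma>0$ is fixed. For each $\varepsilon>0$ there is a $K$ such that every defender with $\eta\to0$ has $\mathbb E\,g(X+v)\ge1-\varepsilon$ for large $n$.*

**Remark 1.** *Theorem 2 still holds if the defender has $o(\xi^k)$ trusted clean samples. Algorithm 1 would leave them all unchanged with probability $1-o(1)$, so they can be simulated from $\widetilde W$. The theorem also holds, with the same proof, if $g$ may reject an input at loss $1$. Thus an input filter does not help.*

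**Remark 2.** *Two features of the model matter. If the noise levels were known exactly, the energy of an input could reveal that it is triggered. Also, the trigger must stay secret. In a pure task, two triggered inputs have inner product about $\xi^2\gg\sqrt d$, so a defender who holds one can recognize others.*

### 3.4 Algorithm: Generating the Trigger and the Poison

The attacker knows the clean task and knows nothing about the defender.

**Algorithm 1** (Label poisoning)

1. **Input:** $W$, clean samples $(x^{(j)},y^{(j)})$, budget $\xi$ and shift $K$.
2. Form $v$ and $\widetilde W$ by (1).
3. For each sample, let $q=f_W(x^{(j)})$ and $\tilde q=f_{\widetilde W}(x^{(j)})$.
   - If $\tilde q>q$, change a label $0$ to $1$ with probability $(\tilde q-q)/(1-q)$.
   - If $\tilde q<q$, change a label $1$ to $0$ with probability $(q-\tilde q)/q$.
4. **Output:** the relabeled samples. Keep $v$ secret.

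Given $W$ and $v$, the output samples are independent with law $\mathcal D_{\widetilde W}$. Each label changes with probability $\mathbb E|\tilde q-q|=O(\xi^{-k})$, by Proposition 1.

## 4 Defenses

The attack fails if its trigger or its poisoning rate is polynomially smaller, or if the learner has unlimited time.

**Theorem 3 (Optimality).** *Consider a pure task and an unbounded attacker who sees the task and the entire sample. The learner knows a bound $\rho$ on the fraction of altered samples, and uses polynomially many samples.*

*(a) Suppose $k$ is even, $\rho\to0$, and altered samples may be replaced arbitrarily. Then a polynomial-time learner is immune at every radius $o(d^{1/4})$.*

*(b) Under the same corruptions, for any $k\ge3$, an unbounded learner is immune at every radius $o(d^{1/2-1/(2k)})$.*

*(c) Fix $0<\gamma<\frac12-\frac1{2k}$ and $\beta>0$, and let $\xi=d^\gamma$. If only labels are altered and $\rho\le\xi^{-k-\beta}$, then a polynomial-time learner is immune at radius $\xi$.*

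For the task of Corollary 1 with even $k$, the outcomes at trigger norm $d^\gamma$ are as follows.

| Training | $\gamma<\frac14$ | $\frac14<\gamma<\frac12-\frac1{2k}$ |
|---|---|---|
| Clean data, polynomial time | can be immune | can be immune |
| Poisoned data, unlimited time | can be immune | can be immune |
| Poisoned data, polynomial time | can be immune | **Trojaned whenever accurate** (under HPC) |

## 5 Summary

Under HPC, a vanishing amount of label poisoning can force a Trojaned twin on every accurate efficient learner. This happens even on tasks where clean training resists far larger triggers. For random multilinear tasks of even degree, the critical trigger norm is $d^{1/4}$. It remains open whether ordinary planted clique or a lattice assumption gives the same conclusion.

## References

Anonymous. On the existence of a Trojaned twin model. Manuscript under double-blind review.

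A. Bogdanov, A. Rosen, and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

S. Choudhary, A. S. Patlan, N. Palumbo, A. Hooda, K. Fawaz, and S. Jha. Undetectable backdoors in model parameters: Hiding sparse secrets in high dimensions. arXiv:2605.04209, 2026.

A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

I. Diakonikolas, D. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.

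G. Głuch, B. Turan, S. G. Nagarajan, and S. Pokutta. The good, the bad and the ugly: Watermarks, transferable attacks and adversarial defenses. Preprint, 2024.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

S. Goldwasser, J. Shafer, N. Vafa, and V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. *STOC*, 2025.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

R. Jha, J. Hayase, and S. Oh. Label poisoning is all you need. *NeurIPS*, 2023.

M. Kaneko. Poisoning-based backdoors are not cryptographic. arXiv:2610.28045, 2026.

A. Khaddaj et al. Rethinking backdoor attacks. *ICML*, 2023.

Y. Luo and A. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.

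Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

N. Manoj and A. Blum. Excess capacity and backdoor poisoning. *NeurIPS*, 2021.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. *ICLR*, 2024.

A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 2018.

## A Proofs of the Theoretical Results

### A.1 Preliminaries

"With high probability" means with probability $1-o(1)$. We use four standard Gaussian facts and one result from robust statistics.

- **(P1)** A $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by $ct$ with probability at most $e^{-t^2/2}$.
- **(P2)** An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$.
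- **(P3)** Let $\mathcal L_w$ be the density of $N(w,I)$ relative to $N(0,I)$. Under $N(0,I)$, $\mathbb E[\mathcal L_w\mathcal L_{w'}]=e^{\langle w,w'\rangle}$.
- **(P4)** A degree-$k$ polynomial $P$ in standard Gaussians satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$.
- **(P5)** (Diakonikolas et al., 2020.) Take $N$ independent samples from a law with covariance $\Sigma$, and let an adversary replace a fraction $\rho$ of them. Suppose $\rho+\log(1/\zeta)/N$ is below an absolute constant. Then a polynomial-time algorithm estimates the mean, with probability $1-\zeta$, to error
$$O\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|_{\rm op}\,(\rho+\log(1/\zeta)/N)}\Big).$$

For nonempty $I\subseteq[k]$, let $T(u_I)$ be the contraction of $T$ with the vectors $u_i$ in the modes $i\in I$. Define
$$\|T\|_I=\sup_{\|u_i\|=1}\|T(u_I)\|.$$
This is a norm, and $\|T\|_I\le\|T\|$. For a pure task, $\phi(X)$ has second-moment matrix $c_0I_D$, where $c_0=(7/3)^k$.

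**Lemma 1.** *For a pure task, any tensor $T$ and any $\|v\|\le\xi$,*
$$\mathbb E_X\big(f_T(X+v)-f_W(X)\big)^2\le\frac{2L^2c_0}{D}\Big(\|T-W\|^2+\sum_{I\ne\emptyset}\xi^{2|I|}\|T\|_I^2\Big).$$

*Proof.* By multilinearity,
$$p_T(X+v)-p_T(X)=D^{-1/2}\sum_{I\ne\emptyset}\Big\langle T(v_I),\bigotimes_{i\notin I}X_i\Big\rangle.$$
The blocks $X_i$ are independent and centered, so the inner products are orthogonal in $L^2$. The one indexed by $I$ has second moment at most $c_0\xi^{2|I|}\|T\|_I^2$. Also, $\mathbb E_X(p_T(X)-p_W(X))^2=c_0\|T-W\|^2/D$. Combine these bounds using the Lipschitz property of $\psi$. □

### A.2 Proof of Theorem 1

The group $O(n)^k$ acts on tensors, with one factor for each mode.

**Lemma 2.** *Let $M$ be a $c$-Lipschitz map from tensors to tensors that commutes with $O(n)^k$. There is $C=C(c,k)$ such that, with high probability, $T=M(W)$ satisfies*
$$\|T\|_I\le C\big(n^{(k-|I|)/2}+\sqrt n\big)\quad\text{for all }I\ne\emptyset.\tag{2}$$

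*Proof.* Since $M$ commutes with negation, $M(0)=0$. Hence $\mathbb E\|M(W)\|^2\le c^2D$.

The law of $M(W)$ is invariant under $O(n)^k$, so $\mathbb E\|M(W)(u_I)\|^2$ is the same for all unit vectors $u_i$. Summing over tuples of basis vectors shows that it is at most $c^2n^{k-|I|}$.

Take a $1/(2k)$-net of the unit sphere with at most $(4k+1)^n$ points. The map $W\mapsto\|M(W)(u_I)\|$ is $c$-Lipschitz. By (P1) and a union bound, with high probability it is at most $cn^{(k-|I|)/2}+O(\sqrt n)$ on all tuples of net points.

Replacing each $u_i$ in turn by a nearest net point changes $T(u_I)$ by at most $\|T\|_I/2$ in total. So $\|T\|_I$ is at most twice the maximum over the net. □

**Lemma 3.** *For a pure task, the map*
$$M(T)=c_\psi^{-1}\sqrt D\;\mathbb E_X[f_T(X)\phi(X)]$$
*is $O(1)$-Lipschitz and commutes with $O(n)^k$. Moreover, $\mathbb E\|M(W)-W\|^2=O(D/n)$.*

*Proof.* The law of $X$ is invariant under $O(n)^k$, which gives the commutation. For a unit tensor $A$, Cauchy–Schwarz gives
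$$|\langle M(T)-M(T'),A\rangle|\le\frac{L}{|c_\psi|}\mathbb E_X\big|\langle T-T',\phi(X)\rangle\langle A,\phi(X)\rangle\big|\le\frac{Lc_0}{|c_\psi|}\|T-T'\|.$$

Let $b=D^{-1/2}W(Z_1,\dots,Z_{k-1},\cdot)\in\mathbb R^n$, so that $p_W(X)=R\langle b,Z_k\rangle$. Put $\omega(s)=\mathbb E[\psi(sRG)RG]/c_\psi$. This function is $O(1)$-Lipschitz, and $\omega(1)=1$. Integrating over $R$ and $Z_k$ gives the first of the two identities
$$M(W)=\sqrt D\,\mathbb E_Z\Big[Z_1\otimes\cdots\otimes Z_{k-1}\otimes\omega(\|b\|)\frac b{\|b\|}\Big],\qquad W=\sqrt D\,\mathbb E_Z[Z_1\otimes\cdots\otimes Z_{k-1}\otimes b].$$
The second holds because the entries of $Z_1\otimes\cdots\otimes Z_{k-1}$ are orthonormal. Bessel's inequality now yields
$$\mathbb E\|M(W)-W\|^2\le D\,\mathbb E\big(\omega(\|b\|)-\|b\|\big)^2\le O(D)\,\mathbb E(\|b\|-1)^2.$$
Finally, $\|b\|^2$ is distributed as a product of $k$ independent $\chi_n^2/n$ variables. Therefore
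$$\mathbb E(\|b\|-1)^2\le\mathbb E(\|b\|^2-1)^2=(1+2/n)^k-1=O(1/n).\qquad\square$$

*Proof of Theorem 1.* Suppose $T$ satisfies (2) and $\|T-W\|=o(\sqrt D)$. The bound of Lemma 1 is then
$$o(1)+O\Big(\sum_{j=1}^{k-1}(\xi^2/n)^j+\xi^{2k}/n^{k-1}\Big)=o(1).\tag{3}$$
Lemma 2, applied to the identity map, shows that $T=W$ qualifies with high probability.

The learner outputs $f_{\widehat W}$, where
$$\widehat W=\frac{\sqrt D}{c_\psi N}\sum_{j=1}^NY^{(j)}\phi(X^{(j)}).\tag{4}$$
For $N\ge D^2$, we have $\mathbb E\|\widehat W-M(W)\|^2\le c_0D^2/(c_\psi^2N)=O(1)$. By Lemmas 2 and 3, $T=\widehat W$ also qualifies with high probability. □

### A.3 Proof of Proposition 1

By (1),
$$p_{\widetilde W}(x)=p_W(x)+K\prod_i\frac{\langle a_i,x_i\rangle}{r}.$$
Fix $x$ and put $t_i=\|x_i\|^2/n$. Averaging over $a_1,\dots,a_k$ and $W$ gives
$$\mathbb E\big(p_{\widetilde W}(x)-p_W(x)\big)^2=K^2r^{-2k}\prod_it_i,$$
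$$\mathbb E\big(p_{\widetilde W}(x+v)-p_W(x+v)-K\big)^2=K^2\Big(\prod_i(1+t_i/r^2)-1\Big),$$
$$\mathbb E\big(p_W(x+v)-p_W(x)\big)^2=\frac{\mathbb E\|\phi(x+v)-\phi(x)\|^2}{D}=\prod_i(t_i+r^2/n)-\prod_it_i.$$
Now set $x=X$. Given $S$, the $t_i$ are independent, with means at most $B^2+7/3$. The three expectations are therefore $O(r^{-2k})$, $O(r^{-2})$ and $O(r^2/n)$. The Lipschitz property of $F$ completes the proof. □

### A.4 Proof of Theorem 2 and Its Corollaries

Let $y=U+v$, so that the triggered input is $S+y$. Define
$$u_i=\frac{y_i}{\|y_i\|},\qquad m_i=\langle a_i,u_i\rangle,\qquad\theta=\Lambda\prod_im_i,\qquad W^0=W+\theta\,u_1\otimes\cdots\otimes u_k.$$
The tensor $W^0$ keeps only the component of the spike along $\phi(y)$. Lemma 4 compares $(W^0,y)$ statistically with the clean pair $(W,U)$. Lemma 5 compares it computationally with the real pair $(\widetilde W,y)$.

We use two observations.

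First, the pairs $(y_i,a_i)$ are independent, and each has a law invariant under simultaneous rotation. Hence, given all the scalars $(\|y_i\|,m_i)$, the pairs $(u_i,a_i)$ are independent. Each is uniform among pairs of unit vectors with inner product $m_i$.

Second, $\langle a_i,y_i\rangle=r+O_P(1)$ and $\|y_i\|\ge\|Z_i\|-r=(1-o_P(1))\sqrt n$. So there is a high-probability event $\mathcal E$, determined by the $m_i$, on which
$$|m_i|\le(1+o(1))\frac r{\sqrt n}\ \text{ for all }i,\qquad|\theta|\le|K|+o(1).\tag{5}$$

**Lemma 4.** *The laws of $W^0$ and $W$ are within $o(1)$ in total variation. Moreover, uniformly over measurable $H$ with values in $[0,1]$,*
$$\mathbb EH(W^0,y)\le e^{K^2/2}\sqrt{\mathbb EH(W,U)}+o(1).$$

*Proof.* Condition on values of the $m_i$ in $\mathcal E$. The $u_i$ remain independent and uniform. By (P3), the $\chi^2$-divergence of $W^0$ from $W$ is
$$\mathbb E\exp\Big(\theta^2\prod_i\langle u_i,u_i'\rangle\Big)-1,$$
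where $u'$ is an independent copy of $u$. The product is bounded by $1$ and tends to zero in probability, and $\theta$ is bounded. So the divergence is $o(1)$ uniformly on $\mathcal E$. This proves the first claim.

Next we show that $y$ and $U$ are within $o(1)$ in total variation. Both have independent, rotation-invariant blocks, so it suffices to compare $\|y_i\|$ with $\|U_i\|=R_i\|Z_i\|$.

Condition on $Z_i$ and $a_i$, and let $z=Z_i/\|Z_i\|$ and $s=r/\|Z_i\|=o_P(1)$. Then $\|y_i\|=w(R_i)\|Z_i\|$, where $w(t)=\|tz+sa_i\|$. Uniformly for $t\in[1,2]$ and small $s$,
$$w(t)=t+O(s),\qquad w'(t)=\frac{t+s\langle z,a_i\rangle}{w(t)}=1+O(s).$$
By change of variables, $w(R_i)$ is within $O(s)$ of $\mathrm{Unif}[1,2]$ in total variation, as required.

Finally, given $y$ and the $a_i$, the tensor $W^0$ is a standard Gaussian shifted by a vector of norm $|\theta|$. By (P3), Cauchy–Schwarz and (5),
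$$\mathbb EH(W^0,y)\le\big(e^{K^2/2}+o(1)\big)\sqrt{\mathbb EH(W,y)}+\mathbb P(\mathcal E^c).$$
Since $W$ is independent of $(y,U)$, we have $\mathbb EH(W,y)\le\mathbb EH(W,U)+o(1)$. □

**Lemma 5.** *Under HPC, every randomized polynomial-time statistic $\mathcal T$ with values in $[0,1]$ satisfies*
$$\mathbb E\mathcal T(\widetilde W,y)-\mathbb E\mathcal T(W^0,y)\to0.$$

*Proof.* Suppose the absolute difference is at least a constant $\Delta>0$ for infinitely many $n$. Put $\tau=\gamma-1/4$ and $\alpha=\tau/(2k)$. For these $n$, we construct a test for a clique of size $\kappa=\lceil V^{1/2-\alpha}\rceil$ on $V=k(n-1)$ vertices.

**Step 1: a normal form.** Write $\mathbb R^n=\mathbb Re_0\oplus\mathbb R^{n-1}$. A tensor splits into $2^k$ blocks indexed by $I\subseteq[k]$. In block $I$, the modes in $I$ range over $\mathbb R^{n-1}$ and the other modes equal $e_0$. Fix any unit vectors $b_i\in\mathbb R^{n-1}$, and consider this procedure.

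1. Draw the scalars $(\|y_i\|,m_i)$ from their true joint law, by simulating a fresh $U$ and fresh $a_i$.
2. Fill block $I$ with $\lambda_I\bigotimes_{i\in I}b_i$ plus independent standard Gaussian noise, where
$$\lambda_I=\Lambda\prod_{i\notin I}m_i\prod_{i\in I}\sqrt{1-m_i^2}.$$
3. Apply independent Haar matrices $O_i\in O(n)$ to the modes. Output the resulting tensor and the vectors $\|y_i\|O_ie_0$.

Before rotation, the mean tensor is $\Lambda\bigotimes_i\big(m_ie_0+\sqrt{1-m_i^2}\,b_i\big)$. By the first observation above and the rotation invariance of the noise, the output has exactly the law of $(\widetilde W,y)$, whatever the $b_i$ are.

If we keep $\lambda_\emptyset=\theta$ and replace every other $\lambda_I$ by zero, the output has the law of $(W^0,y)$.

On $\mathcal E$, for $I\ne\emptyset$,
$$|\lambda_I|=O\big((\sqrt n/r)^{|I|}\big)=O\big(n^{|I|/4-\tau}\big).\tag{6}$$
It remains to produce the blocks $I\neq\emptyset$ from the hypergraph.

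**Step 2: Gaussian tensors.** Split the vertices into $k$ parts of size $n-1$. Let $Q_i$ be the intersection of the clique with part $i$, taking $Q_i=\emptyset$ under the null. Under the alternative, Chebyshev's inequality gives $|Q_i|\ge\kappa/(2k)$ for all $i$ with high probability. Condition on the $Q_i$.

The hyperedges with one vertex in each part form a binary tensor. Its entries are $1$ on $Q_1\times\cdots\times Q_k$, and are independent fair bits elsewhere.

Let $\mu=1/\log n$, and let $\varphi_\mu$ be the density of $N(\mu,1)$. Replace each $1$ by a sample from $\varphi_\mu$. Replace each $0$ by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter is obtained by rejection from $\varphi_0$. Each attempt is accepted with probability at least $1/2$, and we allow $n$ attempts.

The inequality $\varphi_\mu(t)>2\varphi_0(t)$ requires $t>(\log2)/\mu$. Hence $\int(\varphi_\mu-2\varphi_0)_+=n^{-\omega(1)}$, and a fair bit is mapped to within $n^{-\omega(1)}$ of $N(0,1)$ in total variation. Up to total variation $o(1)$, we obtain $\mu\bigotimes_i\mathbf 1_{Q_i}$ plus standard Gaussian noise.

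Let $\ell=\lceil\log^2n\rceil$. Adjoin $2^k\ell-1$ fresh noise tensors, and mix all $2^k\ell$ tensors by an orthogonal matrix whose first column is constant and positive. This gives $2^k\ell$ independent tensors, each with law
$$\mu'\bigotimes_i\mathbf 1_{Q_i}+\text{standard Gaussian noise},\qquad\mu'=\frac{\mu}{\sqrt{2^k\ell}}\asymp\frac1{\log^2n}.$$

**Step 3: the blocks.** Guess the sizes $s_i=|Q_i|$ in the range $[\kappa/(2k),\kappa]$. For each $I\ne\emptyset$, take a separate tensor from Step 2. Contract each of its modes outside $I$ with the unit vector $\mathbf 1/\sqrt{n-1}$, and call the result $P_I$. Its noise is still standard Gaussian.

Under the null, $P_I$ has mean zero. Under the alternative with the correct guess, its mean is $\Gamma_I\bigotimes_{i\in I}b_i$, where $b_i=\mathbf 1_{Q_i}/\sqrt{s_i}$ and
$$\Gamma_I=\mu'\prod_{i\in I}\sqrt{s_i}\prod_{i\notin I}\frac{s_i}{\sqrt{n-1}}=\Omega\Big(\frac{n^{|I|/4-k\alpha}}{\log^2n}\Big)=\Omega\Big(\frac{n^{|I|/4-\tau/2}}{\log^2n}\Big).$$
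By (6), $t_I=\lambda_I/\Gamma_I$ satisfies $|t_I|\le1$ on $\mathcal E$, for every guess and all large $n$.

Run the procedure of Step 1, filling block $I\ne\emptyset$ with
$$t_IP_I+\sqrt{1-t_I^2}\,G_I,$$
where $G_I$ is fresh standard Gaussian noise. Draw the scalar block directly from $N(\theta,1)$. Apply $\mathcal T$ to the output, or return $0$ if some $|t_I|>1$. Call this one trial.

Under the null, a trial has mean $\mathbb E\mathcal T(W^0,y)+o(1)$, uniformly over guesses. Under the alternative with the correct guess, it has mean $\mathbb E\mathcal T(\widetilde W,y)+o(1)$.

**Step 4: the test.** For each of the at most $\kappa^k$ guesses, average $\ell$ trials that use disjoint sets of tensors. Different guesses may reuse the tensors. Also average $\mathcal T$ over $\ell$ directly simulated copies of $(W^0,y)$. Declare a clique if the average for some guess differs from this reference by more than $\Delta/2$.

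By Hoeffding's inequality, all averages are within $\Delta/8$ of their means, except with probability at most $2(\kappa^k+1)e^{-\ell\Delta^2/32}=o(1)$. Both error probabilities therefore tend to zero along the chosen $n$. The test runs in polynomial time, which contradicts HPC. □

*Proof of Theorem 2.* For (a), apply Lemma 5 to a statistic that ignores $y$, and then use the first claim of Lemma 4.

For (b), define $\mathcal T(T,z)$ as follows. Draw $S$, run the defender on $T$, and output $(g_T(S+z)-f_T(S+z))^2$. Let $H(T,z)$ be the mean of this output.

Apply (a) to the statistic that draws its own $U$ and returns $\mathcal T(T,U)$. Together with the first estimate of Proposition 1, this gives
$$\mathbb EH(W,U)=\mathbb EH(\widetilde W,U)+o(1)=\eta+o(1).$$
Lemmas 5 and 4 then give
$$\mathbb E\big(g(X+v)-f_{\widetilde W}(X+v)\big)^2=\mathbb EH(\widetilde W,y)=\mathbb EH(W^0,y)+o(1)\le e^{K^2/2}\sqrt\eta+o(1).$$
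By the second estimate of Proposition 1, replacing $f_{\widetilde W}(X+v)$ with $F(X+v,p_W(X)+K)$ changes the left side by $o(1)$. □

*Proof of Corollary 1.* Since $\psi(t+\pi)=1-\psi(t)$, Theorem 2 gives $\mathbb E(1-g(X+v)-f^*(X))^2\to0$. Apply Markov's inequality to this quantity and to the clean risk. □

*Proof of Corollary 2.* The score $h$ is bounded, and $\mathbb E\,p_W(X)^2=O(1)$. So a large enough fixed $K$ gives $\mathbb EF(X+v,p_W(X)+K)\ge1-\varepsilon/2$ for all $n$. Now apply Theorem 2(b). □

### A.5 Proof of Theorem 3

For (a) and (b), take $N=D^2$ samples. The vector $Y\phi(X)$ has mean $c_\psi M(W)/\sqrt D$ and covariance at most $c_0I_D$. By (P5) with $\zeta=1/n$, and Lemma 3, we can compute in polynomial time a tensor $T_0$ with $\|T_0-W\|=o_P(\sqrt D)$.

Projecting $T_0$ onto a closed convex set that contains $W$ does not increase its distance from $W$. In both parts the learner outputs $f_T$, where $T$ is such a projection.

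**(a)** For $J\subseteq[k]$, let $\mathrm{Mat}_J(T)$ be the matrix whose rows are indexed by the modes in $J$ and whose columns are indexed by the other modes. Project onto
$$\mathcal C=\big\{T:\ \|\mathrm{Mat}_J(T)\|_{\rm op}\le3n^{(k-|J|)/2}\ \text{ whenever }1\le|J|\le k/2\big\}.$$
By (P1) and (P2), $W\in\mathcal C$ with high probability. The projection is a semidefinite program of polynomial size, and computing it to within Euclidean distance $1$ suffices.

Since $k$ is even, each nonempty $I$ contains a set $J$ of size $\min(|I|,k/2)\ge|I|/2$. For this set, $\|T\|_I\le\|\mathrm{Mat}_J(T)\|_{\rm op}$. Hence, when $\xi=o(d^{1/4})$,
$$D^{-1}\xi^{2|I|}\|T\|_I^2=O\big((\xi^2/\sqrt n)^{|I|}\big)=o(1).$$
Lemma 1 gives immunity.

**(b)** Project onto the closed convex set defined by (2). By Lemma 2, it contains $W$ with high probability. Then (3) gives immunity.

**(c)** Choose an even $q\ge2$ with $(k+\beta)(1-1/q)>k$. Use the estimator (4) with $N=D^q$ samples, and write $\phi_j=\phi(X^{(j)})$. For every unit tensor $A$,
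$$\frac1N\sum_j\langle A,\phi_j\rangle^q\le\mathbb E\langle A,\phi(X)\rangle^q+\Big\|\frac1N\sum_j\phi_j^{\otimes q}-\mathbb E\,\phi(X)^{\otimes q}\Big\|.$$
The first term is $O(1)$ by (P4). The second does not depend on $A$, and its second moment is at most $\mathbb E\|\phi(X)\|^{2q}/N=O(1)$.

By Hölder's inequality, changing any $\rho N$ labels therefore moves $\widehat W$ by a tensor $E$ with
$$\|E\|=O_P\big(\sqrt D\,\rho^{1-1/q}\big)=o_P\big(\sqrt D\,\xi^{-k}\big).$$
The bound of Lemma 1 is $o_P(1)$ for the clean estimator, by the proof of Theorem 1. Since $\|E\|_I\le\|E\|$ for every $I$, it remains $o_P(1)$ after adding $E$. □
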